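# Non-Negative Sketches for Polynomial Kernels: The Optimal Dimension Is $\Theta(\varepsilon^{-3}\log(1/\delta))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial attention can be evaluated in time linear in the context length once the kernel $\langle x,y\rangle^p$ is replaced by an inner product of short feature vectors. To serve as attention weights, these inner products should be non-negative. Kacham, Mirrokni and Zhong achieved this for even $p$, with error $\varepsilon$ and failure probability $\delta$, using $O(p^2\varepsilon^{-4}\log^2(1/\delta))$ features. We obtain the same guarantee with $O(\varepsilon^{-3}\log(1/\delta))$ features and a smaller bound on the evaluation time. We then prove a matching lower bound for every even degree and every oblivious feature map, when $\varepsilon$ is small and the input dimension is at least $\varepsilon^{-2}\log(1/\delta)$. Non-negativity therefore costs a factor $\Theta(1/\varepsilon)$ over signed sketches.

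We also determine the optimal dimension when each weight may be negative with a prescribed probability. Finally, we show that separate maps for queries and keys save at most a factor $O(\log(1/\varepsilon))$ when $\delta\ge e^{-1/\varepsilon^2}$.

## 1 Introduction

An attention layer compares each of $n$ queries with each of $n$ keys, which is expensive for long contexts. If the comparison has the form $\langle\phi(\mathbf q),\phi(\mathbf k)\rangle$ with $\phi:\mathbb R^h\to\mathbb R^D$, the output can be computed from the features in $O(nDh)$ time (Katharopoulos et al., 2020). The dimension $D$ thus controls both the running time and the size of the recurrent state. This paper asks how small $D$ can be for the polynomial kernel. We first review the known constructions.

**Signed sketches for polynomial kernels.** Random product features (Kar & Karnick, 2012) and TensorSketch (Pham & Pagh, 2013; Avron et al., 2014) estimate $\langle x,y\rangle^p$ without bias. Ahle et al. (2020) removed their exponential dependence on $p$ by composing degree-two sketches. Recent variants include stacked tensor-train sketches (Cazeaux et al., 2026). A final Johnson–Lindenstrauss projection brings the dimension to $O(\varepsilon^{-2}\log(1/\delta))$, which is optimal for linear maps (Jayram & Woodruff, 2013). These estimates can be negative, so normalizing them need not give a probability distribution.

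**Non-negativity by self-tensoring.** For PolySketchFormer, Kacham et al. (2024) sketch the kernel of degree $p/2$ into $r=\Theta(p\varepsilon^{-2}\log(1/\delta))$ dimensions and tensor the result with itself. Every weight becomes a square. Their Theorem 1.1 shows that accuracy is retained, with $D=r^2$. To our knowledge, this is the best published bound for non-negative sketches that is independent of $h$ and $n$.

**Other non-negative feature maps.** Performer (Choromanski et al., 2021) uses positive features for the exponential kernel. Luna et al. (2026) use non-negative anchor features for a quadratic kernel. Qin et al. (2026) learn separate polynomial sketches for queries and keys from data. Ghriss & Chakraborty (2026) study features that take values in symmetric cones. We know of no improvement to the worst-case bound above in this literature, and of no lower bound separating it from the signed case.

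This leaves a quadratic gap: *can a non-negative sketch be as short as a signed one, and if not, how much longer must it be?*

### 1.1 Our Contributions

Throughout, $p\ge2$ is even, $\varepsilon\in(0,1/2)$, $\delta\in(0,1/10]$, and $L=\log(1/\delta)$. An *$(\varepsilon,\delta,p)$-sketch* of dimension $D$ is a random pair of maps $\phi,\psi:\mathbb R^h\to\mathbb R^D$, jointly measurable in the seed and the input, with the following property. For every $n$ and all fixed vectors $\{\mathbf q_i\}_{i\in[n]},\{\mathbf k_j\}_{j\in[n]}$, with probability at least $1-\delta$,

$$\sum_{i,j}\big(\langle\phi(\mathbf q_i),\psi(\mathbf k_j)\rangle-\langle\mathbf q_i,\mathbf k_j\rangle^p\big)^2\le\varepsilon^2\sum_{i,j}\|\mathbf q_i\|^{2p}\|\mathbf k_j\|^{2p}.\tag{1}$$

The sketch is *symmetric* if $\psi=\phi$. It is *non-negative* if $\langle\phi(x),\psi(y)\rangle\ge0$ for all $x,y$ and all seeds. Theorem 1.1 of Kacham et al. (2024) provides a symmetric non-negative sketch in exactly this sense.

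**A shorter non-negative sketch.** We average many small sketches, each normalized and then self-tensored.

**Theorem 1.1.** *There is a random map $\phi:\mathbb R^h\to\mathbb R^D$ with $D=O(\varepsilon^{-3}L)$ such that:*

1. *$\langle\phi(x),\phi(y)\rangle\ge0$ for all $x,y$.*
2. *The pair $(\phi,\phi)$ is an $(\varepsilon,\delta,p)$-sketch.*
3. *Computing $\phi(x)$ takes $O((p^2h\varepsilon^{-2}+p^3\varepsilon^{-3})L)$ operations, using matrix-vector products, Hadamard products, normalizations and self-Kronecker products. An FFT-based version takes $O((ph\varepsilon^{-1}+p^2\varepsilon^{-2}\log(p/\varepsilon)+\varepsilon^{-3})L)$ operations.*

The corresponding bounds of Kacham et al. are $O(p^2\varepsilon^{-4}L^2)$ features and $O(p^2h\varepsilon^{-2}L+p^3\varepsilon^{-4}L^2)$ operations.

**A matching lower bound.** Our main technical result assumes nothing about the form of $\phi$ or the cost of computing it. Below, $\varepsilon_0>0$ is an absolute constant.

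**Theorem 1.2.** *If $\varepsilon\le\varepsilon_0$, every symmetric non-negative $(\varepsilon,\delta,p)$-sketch has*
$$D=\Omega\big(\min\{h^2,\ h/\varepsilon,\ L/\varepsilon^3\}\big).$$
*In particular, the optimal dimension is $\Theta(\varepsilon^{-3}\log(1/\delta))$ whenever $h\ge L/\varepsilon^2$.*

For $p=2$ and $\delta=1/10$, all three terms are tight (Appendix B).

**Rare negative weights.** Call a sketch *$\gamma$-non-negative* if $\Pr[\langle\phi(x),\psi(y)\rangle<0]\le\gamma$ for each fixed pair $x,y$. A union bound over a context of length $n$, for example, would use $\gamma=\delta/n^2$.

**Theorem 1.3.** *Let $\varepsilon\le\varepsilon_0$, $h\ge L/\varepsilon^2$ and $\gamma\in(0,1/10]$. The least dimension of a symmetric $\gamma$-non-negative $(\varepsilon,\delta,p)$-sketch is*
$$\Theta\big(\varepsilon^{-2}\min\{L/\varepsilon,\ L+\log(1/\gamma)\}\big).$$

**Separate maps for queries and keys.** The exponent $3$ persists without symmetry.

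**Theorem 1.4.** *Let $\varepsilon\le\varepsilon_0$, $h\ge L/\varepsilon^2$ and $L\le\varepsilon^{-2}$. Every non-negative $(\varepsilon,\delta,p)$-sketch has $D=\Omega\big(\varepsilon^{-3}L/\log(1/\varepsilon)\big)$.*

Theorem 1.4 uses a recent estimate from convex geometry (Bizeul, 2026). The other three theorems need only textbook tools.

### 1.2 Other Notation

Logarithms are natural. The letter $C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants, independent in particular of $p$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Hadamard and Kronecker products are $*$ and $\otimes$. For a vector $z\neq0$ let $\hat z=z/\|z\|$, and let $\hat0=0$. For a random scalar or vector $Z$, let $\|Z\|_{L^t}=(\mathbb E\|Z\|^t)^{1/t}$. Finally, $\operatorname{avg}$ denotes a uniform average.

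## 2 Non-Negative Sketches of Optimal Size

Consider an unbiased estimate with variance $1/b$. Its square has fluctuations of order $b^{-1/2}$, but bias only $1/b$. A single self-tensored sketch controls both by taking $b\approx\varepsilon^{-2}$, at a cost of $b^2$ features. We take $b\approx\varepsilon^{-1}$ to control the bias, and reduce the fluctuations by averaging. Normalizing each copy makes it bounded, which gives the optimal dependence on $\delta$.

### 2.1 A Signed Sketch with Small Variance

**Definition 2.1 (Product sketch).** A *product sketch of width $r$* is a random bilinear map $T$ into $\mathbb R^r$ such that $\langle T(a,x),T(a',x')\rangle$ has mean $\langle a,a'\rangle\langle x,x'\rangle$ and variance at most $\frac9r\|a\|^2\|a'\|^2\|x\|^2\|x'\|^2$.

We use two known examples, both verified in Appendix C.

- The Gaussian sketch is $T(a,x)=r^{-1/2}(Ga)*(G'x)$, where $G,G'$ are independent standard Gaussian matrices with $r$ rows.
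- Degree-two TensorSketch takes time linear in the input lengths, plus $O(r\log r)$.

We compose these along a path, following the recursive idea of Ahle et al. (2020).

> **Algorithm 1: Averaged Polynomial Sketches.** All randomness is drawn once and shared by all inputs.
>
> **function** SignedSketch$(x,b,p)$
> 1. Take independent product sketches $T_1,\dots,T_{p/2}$. The last has width $b$ and the others have width $pb/2$.
> 2. Set $z_0=1\in\mathbb R$ and $z_j=T_j(z_{j-1},x)$ for $j=1,\dots,p/2$. Return $z_{p/2}$.
>
> **function** AveragedSketch$(x,b,m,p)$
> 1. Let $z^{(1)},\dots,z^{(m)}$ be the outputs of $m$ independent copies of SignedSketch$(x,b,p)$.
> 2. Return $\phi(x)=\|x\|^p\,m^{-1/2}\big(\hat z^{(l)}\otimes\hat z^{(l)}\big)_{l\in[m]}\in\mathbb R^{mb^2}$.

**Lemma 2.2.** *For $b\ge18$ and unit vectors $x,y$, the variable $\langle z_{p/2}(x),z_{p/2}(y)\rangle$ has mean $\langle x,y\rangle^{p/2}$ and variance at most $36/b$.*

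*Proof.* Let $r_j$ be the width of $T_j$. Put $\Pi_j=\prod_{l\le j}(1+9/r_l)$ and $W_j=\langle z_j(x),z_j(y)\rangle$. Given $T_1,\dots,T_{j-1}$, the mean of $W_j$ is $\langle x,y\rangle W_{j-1}$. This proves the first claim.

Definition 2.1 and induction give $\mathbb E\|z_j(x)\|^4\le\Pi_j$. By the law of total variance and Cauchy–Schwarz,
$$\operatorname{Var}W_j\le\operatorname{Var}W_{j-1}+\tfrac9{r_j}\Pi_{j-1}=\operatorname{Var}W_{j-1}+\Pi_j-\Pi_{j-1}.$$
Hence $\operatorname{Var}W_{p/2}\le\Pi_{p/2}-1\le e^{18/b}-1\le36/b$. ∎

### 2.2 Normalized Self-Tensoring and Averaging

After normalization, the bias is still bounded by a constant times the variance. No higher moments are needed.

**Theorem 2.3.** *Let $z,z'$ be random vectors and $\kappa\in[-1,1]$. Suppose that $\|z\|^2$, $\|z'\|^2$ and $\langle z,z'\rangle$ have means $1$, $1$ and $\kappa$, and variances at most $\sigma^2$. Then $Y=\langle\hat z,\hat z'\rangle^2\in[0,1]$ satisfies*
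$$|\mathbb EY-\kappa^2|\le C\sigma^2\qquad\text{and}\qquad\mathbb E(Y-\kappa^2)^2\le C\sigma^2.$$

The proof is in Appendix C.

**Proof of Theorem 1.1.** For unit vectors $x,y$, the weight $\langle\phi(x),\phi(y)\rangle$ is an average of $m$ independent variables in $[0,1]$. By Lemma 2.2 and Theorem 2.3, each has variance $O(1/b)$ and mean within $O(1/b)$ of $\langle x,y\rangle^p$. For $t\ge2$, the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives
$$\big\|\langle\phi(x),\phi(y)\rangle-\langle x,y\rangle^p\big\|_{L^t}\le C\Big(\frac1b+\sqrt{\frac t{bm}}+\frac tm\Big)\|x\|^p\|y\|^p.\tag{2}$$
Both (2) and non-negativity extend to all $x,y$, since $\phi(sx)=s^p\phi(x)$ for $s\ge0$.

Take $t=L$, $m=\lceil tb\rceil$, and $b=\Theta(1/\varepsilon)$ large enough that the factor multiplying $\|x\|^p\|y\|^p$ in (2) is at most $\varepsilon/e$. As in Kacham et al. (2024), apply the triangle inequality in $L^{t/2}$. The left side of (1) then has $L^{t/2}$ norm at most $e^{-2}$ times the right side. By Markov's inequality, (1) fails with probability at most $e^{-t}=\delta$.

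The dimension is $mb^2=O(L/\varepsilon^3)$. The algorithm evaluates $mp/2$ product sketches of width $O(p/\varepsilon)$ and writes $mb^2$ outputs. This gives both operation counts. ∎

## 3 Lower Bounds

We examine the sketch near $d\approx L/\varepsilon^2$ orthogonal directions. Near each direction, accuracy forces the linear part of $\phi$ to span $\Omega(d)$ dimensions. Between two directions, the weights are non-negative and have mean $O(\varepsilon)$. If the two spans overlapped substantially, we could lower this mean below zero by correlating the inputs. The spans are therefore nearly orthogonal, and together they fill $\Omega(d/\varepsilon)$ dimensions.

Comparing correlated and independent Gaussian inputs is familiar from the Gap-Hamming bound of Chakrabarti & Regev (2012). The final count uses the standard trace bound on rank, as in Alon (2003).

### 3.1 Non-Negativity and Correlated Gaussians

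Let $M\in\mathbb R^{d\times d}$ with $\|M\|\le1$. We write $\mathbb E_M$ and $\Pr_M$ for a jointly Gaussian pair $g,g'$, each standard in $\mathbb R^d$, with $\mathbb E[gg'^\top]=M$. Thus $M=0$ means independence. For a bounded measurable $u:\mathbb R^d\to\mathbb R^D$, its *linear part* is
$$B_u=\mathbb E[u(g)g^\top]\in\mathbb R^{D\times d}.$$
The next two lemmas are proved in Appendix D.

**Lemma 3.1.** *To each such $u$ one can assign a symmetric $d\times d$ matrix $\Gamma_u\succeq B_u^\top B_u$ with $\operatorname{tr}\Gamma_u\le\|u\|_{L^2}^2$, so that the following holds. For $f(g,g')=\langle u(g),v(g')\rangle$ there is an expansion $\mathbb E_Mf=\sum_{k\ge0}f_k(M)$ in which:*

1. *$f_0=\mathbb E_0f$, $f_1(M)=\langle B_u^\top B_v,M\rangle$, and $f_k(sM)=s^kf_k(M)$ for $|s|\le1$.*
2. *$\sum_{k\ge l}|f_k(M)|\le\|M\|^l\|u\|_{L^2}\|v\|_{L^2}$ for all $l\ge1$.*
3. *$\sum_{k\ge2}|f_k(M)|\le\frac12\operatorname{tr}(\Gamma_uMM^\top)+\frac12\operatorname{tr}(\Gamma_vM^\top M)$.*

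**Lemma 3.2.** *If $\|M\|\le1/6$, then for every measurable function $f$ and event $\mathcal E$,*
$$\mathbb E_M\big[|f|\mathbf 1_{\mathcal E}\big]\le(\mathbb E_0f^2)^{1/2}\,{\Pr}_0[\mathcal E]^{1/4}\,e^{2\|M\|_F^2}.$$

The key step is to choose the correlation matrix from the overlap of the two linear parts.

**Theorem 3.3.** *Let $f(g,g')=\langle u(g),v(g')\rangle$. Let $P,P'$ be orthogonal projections with $P\Gamma_uP\preceq\tau I$ and $P'\Gamma_vP'\preceq\tau I$, and put $X=PB_u^\top B_vP'$. For $0\le s\le1/(6\tau)$, the matrix $M=-sX$ satisfies $\|M\|\le1/6$ and*
$$\mathbb E_Mf\le\mathbb E_0f-\tfrac s2\|X\|_F^2.$$

*Proof.* Since $B_u^\top B_u\preceq\Gamma_u$, we have $\|B_uP\|^2\le\tau$, and likewise $\|B_vP'\|^2\le\tau$. So $\|X\|\le\tau$ and $\|M\|\le1/6$.

As $X=PXP'$, we have $f_1(M)=-s\|X\|_F^2$. For the same reason, part 3 of Lemma 3.1 bounds the terms of degree at least two by $\tau s^2\|X\|_F^2\le\frac s6\|X\|_F^2$. ∎

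### 3.2 The Hard Inputs

Assume $h\ge2$, since Theorem 1.2 is trivial for $h=1$. Set
$$\beta=e^3,\qquad\lambda=2^{-20},\qquad\rho=\frac{192\beta\varepsilon}{\lambda},\qquad d=\min\Big\{\Big\lfloor\frac h2\Big\rfloor,\Big\lfloor\frac L{8\rho^2}\Big\rfloor\Big\}.$$
Choose $\varepsilon_0$ so that $\rho\le1/6$ and $3\beta\rho^4\le\lambda/8$ for all $\varepsilon\le\varepsilon_0$. Then $d=\Theta(\min\{h,L/\varepsilon^2\})$.

For $g\in\mathbb R^d$, let $\bar g=g$ if $\|g\|^2\le4d$, and $\bar g=0$ otherwise. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis of $\mathbb R^d$, define
$$x_i(g)=\Big(\sqrt{1-1/p}\;\mathbf e_i,\ \bar g/\sqrt{pd}\Big)\in\mathbb R^{2d}\subseteq\mathbb R^h.$$
Then $\|x_i(g)\|^{2p}\le(1+3/p)^p\le\beta$.

For a given seed, write
$$A_{ij}(g,g')=\langle\phi(x_i(g)),\psi(x_j(g'))\rangle,\qquad\Delta_{ij}=A_{ij}-\langle x_i(g),x_j(g')\rangle^p,$$
and put $\eta_{ij}=(\mathbb E_0\Delta_{ij}^2)^{1/2}$ and $\nu_{ij}=\Pr_0[A_{ij}<0]$.

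For $i\ne j$, the inner product $\xi=\langle x_i(g),x_j(g')\rangle$ has $|\xi|\le4/p$ and $\mathbb E_0\xi^2\le1/d$. Since $p=2$ or $p\ge4$, we have $\xi^p\le\xi^2$. Therefore
$$\mathbb E_0|A_{ij}|\le\eta_{ij}+1/d\qquad(i\ne j).\tag{3}$$

Call an index $i$ *good* if it satisfies the following conditions, with (G3) required only for symmetric sketches:

- (G1) $\eta_{ii}\le\beta\varepsilon$.
- (G2) $\Pr_0[|\Delta_{ii}|>\beta\varepsilon]\le20\delta$.
- (G3) $\Pr_g[\|\phi(x_i(g))\|^2>2\beta]\le1/2$.

**Lemma 3.4.** *Let $\gamma\ge0$. Every $\gamma$-non-negative $(\varepsilon,\delta,p)$-sketch has a seed for which at least $d/2$ indices are good and*
$$\operatorname{avg}_{i,j\in[d]}\eta_{ij}^2\le\beta^2\varepsilon^2,\qquad\operatorname{avg}_{i,j\in[d]}\nu_{ij}\le20\gamma.\tag{4}$$

This is an averaging argument, given in Appendix D. We fix such a seed from now on. The next lemma shows that the linear part has many large singular values at each good index. It permits us to discard a constant fraction of the inputs, where the features may be very long.

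**Lemma 3.5.** *Let $i$ be good. Let $\chi$ be the indicator of a subset of $\{\|g\|^2\le4d\}$ with Gaussian measure at least $1/4$. Let $u,v$ be bounded measurable maps into a common Euclidean space such that*
$$\langle u(g),v(g')\rangle=\chi(g)\chi(g')A_{ii}(g,g')\qquad\text{and}\qquad\rho^4\big(\|u\|_{L^2}\|v\|_{L^2}+\beta\big)\le\lambda/8.$$
*Then $\theta^\top B_u^\top B_v\theta\ge\frac\lambda{2d}\|\theta\|^2$ for all $\theta$ in some subspace of $\mathbb R^d$ of dimension at least $3d/4$.*

*Proof.* We compare with the exact features $w(g)=\chi(g)x_i(g)^{\otimes p}$, which satisfy $\|w\|_{L^2}^2\le\beta$. We have
$$B_w^\top B_w=\mathbb E_0\Big[\chi(g)\chi(g')\Big(1-\frac1p+\frac{\langle g,g'\rangle}{pd}\Big)^pgg'^\top\Big].$$
Expand the power. The term containing $\langle g,g'\rangle^l$ is a non-negative multiple of $B^\top B$, where $B$ is the linear part of $\chi(g)g^{\otimes l}$. Keeping only $l=1$ and using $(1-1/p)^{p-1}\ge1/e$ gives
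$$B_w^\top B_w\succeq\frac{\Sigma^2}{ed},\qquad\text{where }\Sigma=\mathbb E[\chi(g)gg^\top].$$
For a unit vector $\theta$, $\Pr[|\langle g,\theta\rangle|\le1/8]\le1/8$. Hence $\theta^\top\Sigma\theta\ge(\frac14-\frac18)\frac1{64}=2^{-9}$, and
$$B_w^\top B_w\succeq(\lambda/d)I.\tag{5}$$

Next we bound $J=B_u^\top B_v-B_w^\top B_w$. Let
$$f=\langle u(g),v(g')\rangle-\langle w(g),w(g')\rangle=\chi(g)\chi(g')\Delta_{ii}.$$
If $\|M\|\le\rho$, then $\|M\|_F^2\le d\rho^2\le L/8$. Split according to whether $|\Delta_{ii}|>\beta\varepsilon$. By (G1), (G2) and Lemma 3.2,
$$|\mathbb E_Mf|\le\beta\varepsilon+\beta\varepsilon(20\delta)^{1/4}e^{L/4}\le4\beta\varepsilon.$$

Apply Lemma 3.1 to both terms of $f$, and let $f_k$ be the difference of their degree-$k$ terms. The odd part $F(M)=\frac12(\mathbb E_Mf-\mathbb E_{-M}f)$ satisfies
$$8F(M/2)-F(M)=3\langle J,M\rangle+\sum_{k\ge5\text{ odd}}(2^{3-k}-1)f_k(M).$$
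By part 2 of Lemma 3.1 and the hypothesis on $u,v$, this yields $3|\langle J,M\rangle|\le36\beta\varepsilon+\rho\lambda/8$. Maximizing over $\|M\|\le\rho$,
$$\|J\|_*\le\frac{12\beta\varepsilon}{\rho}+\frac\lambda{24}=\frac\lambda{16}+\frac\lambda{24}\le\frac\lambda8.$$
At most $d/4$ singular values of $J$ exceed $\lambda/(2d)$. On the span of the remaining right singular vectors, (5) gives the claim. ∎

### 3.3 Counting Dimensions

Suppose the sketch is symmetric, and let $\mathcal I$ be the set of good indices. For $i\in\mathcal I$, let $\chi_i$ indicate that both $\|g\|^2\le4d$ and $\|\phi(x_i(g))\|^2\le2\beta$. Markov's inequality and (G3) give $\mathbb E\chi_i\ge1/4$. Put $u_i(g)=\chi_i(g)\phi(x_i(g))$, so that $\|u_i\|_{L^2}^2\le2\beta$. Lemma 3.5 applies with $u=v=u_i$.

Set $\tau=8\beta/d$. Since $\operatorname{tr}\Gamma_{u_i}\le2\beta$, the eigenvectors of $\Gamma_{u_i}$ with eigenvalue at most $\tau$ span at least $3d/4$ dimensions. Intersect their span with the subspace from Lemma 3.5. The orthogonal projection $P_i$ onto the intersection has rank at least $d/2$, and $P_i\Gamma_{u_i}P_i\preceq\tau I$.

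The matrices $C_i=B_{u_i}P_i$ and $X_{ij}=C_i^\top C_j$ therefore satisfy
$$\operatorname{rank}C_i\ge d/2,\qquad\|C_i\|_F^2\ge\lambda/4,\qquad\|X_{ij}\|_F^2\le d\tau^2=O(1/d).\tag{6}$$
Applying Cauchy–Schwarz to the eigenvalues of the $D\times D$ matrix $Z=\operatorname{avg}_{i\in\mathcal I}C_iC_i^\top$ gives
$$(\lambda/4)^2\le(\operatorname{tr}Z)^2\le D\|Z\|_F^2=D\cdot\operatorname{avg}_{i,j\in\mathcal I}\|X_{ij}\|_F^2.\tag{7}$$
Since $|\mathcal I|\ge d/2$, the bounds in (4) hold over $\mathcal I\times\mathcal I$ with an extra factor $4$.

**Proof of Theorem 1.2.** For distinct $i,j\in\mathcal I$, apply Theorem 3.3 to $f=\langle u_i(g),u_j(g')\rangle$ with the projections $P_i,P_j$ and $s=1/(6\tau)$. Non-negativity gives $\mathbb E_Mf\ge0$. Hence, by (3),
$$\|X_{ij}\|_F^2\le12\tau\,\mathbb E_0f\le12\tau(\eta_{ij}+1/d).$$
The pairs with $i=j$ form at most a $2/d$ fraction of $\mathcal I\times\mathcal I$, and (6) bounds each of them. Using (4),
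$$\operatorname{avg}_{i,j\in\mathcal I}\|X_{ij}\|_F^2=O(\varepsilon/d+1/d^2).$$
By (7), $D=\Omega(\min\{d/\varepsilon,d^2\})$. Substituting $d=\Theta(\min\{h,L/\varepsilon^2\})$ proves the lower bound. Theorem 1.1 matches it when $h\ge L/\varepsilon^2$. ∎

## 4 Dealing with Weaker Requirements

### 4.1 Allowing Rare Negative Weights

When negative weights are rare but possible, we keep the correlation small enough that they remain rare under $\Pr_M$.

**Proof of Theorem 1.3.** Let $\ell=\log(1/\gamma)$.

*Upper bound.* Theorem 1.1 gives dimension $O(L/\varepsilon^3)$. For the other term, put $t=L+\ell$. By (2), we can choose $\phi$ with $L^t$ error at most $\varepsilon/(4e)$ on unit vectors. It satisfies $\|\phi(x)\|\le\|x\|^p$.

Follow $\phi$ by an independent Gaussian projection to $r=O(t/\varepsilon^2)$ dimensions. By Bernstein's inequality for sub-exponential variables, this adds $L^t$ error at most $C(\sqrt{t/r}+t/r)\le\varepsilon/(4e)$. As in Section 2.2, the resulting map is an $(\varepsilon/2,e^{-t},p)$-sketch.

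Now append the coordinate $\sqrt{\varepsilon/2}\,\|x\|^p$. Each weight increases by $\frac\varepsilon2\|x\|^p\|y\|^p$, so it is negative with probability at most $e^{-t}\le\gamma$. By the triangle inequality, (1) holds with probability at least $1-\delta$.

*Lower bound.* We use the notation of Section 3.3, where now $d=\Theta(L/\varepsilon^2)$. Consider distinct $i,j\in\mathcal I$ with $\nu_{ij}\le\sqrt\gamma$ and $X_{ij}\ne0$. Apply Theorem 3.3 to $f=\langle u_i(g),u_j(g')\rangle$ with
$$s=\min\Big\{\frac1{6\tau},\ \frac{\sqrt\ell}{4\|X_{ij}\|_F}\Big\},$$
so that $\|M\|_F^2\le\ell/16$.

The true kernel is non-negative, so $f\ge-|\Delta_{ij}|\mathbf 1_{\{A_{ij}<0\}}$. Lemma 3.2 gives $\mathbb E_Mf\ge-\eta_{ij}\gamma^{1/8}e^{\ell/8}=-\eta_{ij}$. With (3), this shows $\frac s2\|X_{ij}\|_F^2\le2\eta_{ij}+1/d$. For either value of $s$,
$$\|X_{ij}\|_F^2\le12\tau(2\eta_{ij}+1/d)+\frac{64}{\ell}(2\eta_{ij}+1/d)^2.$$

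By (4), the pairs with $i=j$ or $\nu_{ij}>\sqrt\gamma$ form at most a fraction $2/d+80\sqrt\gamma$ of $\mathcal I\times\mathcal I$. We bound them by (6). Since $\sqrt\gamma\le1/\ell$,
$$\operatorname{avg}_{i,j\in\mathcal I}\|X_{ij}\|_F^2=O\Big(\frac{\varepsilon+1/d+\sqrt\gamma}d+\frac{\varepsilon^2+1/d^2}\ell\Big)=O\Big(\frac{\varepsilon^3}L+\frac{\varepsilon^2}\ell\Big).$$
Thus (7) gives $D=\Omega(\varepsilon^{-2}\min\{L/\varepsilon,\ell\})$. The rank bound in (6) gives $D=\Omega(L/\varepsilon^2)$. The two bounds together prove the theorem. ∎

### 4.2 Using Different Maps for Queries and Keys

Without symmetry, accuracy no longer bounds the lengths of the features, so (G3) is unavailable. Non-negativity does, however, place most query features in a small multiple of a polar body determined by the key features. We can then use the following estimate.

For a bounded set $K$, let $\omega(K)=\mathbb E\sup_{z\in K}\langle z,G\rangle$, where $G$ is a standard Gaussian vector. Let $K^\circ=\{y:\langle y,z\rangle\le1\text{ for all }z\in K\}$.

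**Theorem 4.1 (Bizeul, 2026, Corollary 1.5).** *If $K\subset\mathbb R^N$ is a convex body with barycenter $0$, there is an invertible linear map $T$ such that $\omega(TK)\,\omega((TK)^\circ)\le CN\log(2N)$.*

Here $T$ puts $K$ in isotropic position. The cited statement is for $N\ge2$ and uses spherical averages. Passing to Gaussian averages gives the factor $N$, and the case $N=1$ is immediate. We derive Theorem 1.4 from it in Appendix E. The earlier estimate of Bizeul & Klartag (2025) would give the same conclusion with a higher power of the logarithm.

## A Conclusion and Future Work

For high-dimensional inputs, the guarantee of Kacham et al. (2024) requires $\Theta(\varepsilon^{-3}\log(1/\delta))$ features at every even degree. These results concern oblivious sketches in the worst case. We have not optimized the constants, including $\varepsilon_0$, and we have run no experiments.

Three questions remain open. (1) Can the logarithmic loss in Theorem 1.4 be removed? (2) What is the optimal dimension for $h<L/\varepsilon^2$, beyond the case settled in Appendix B? (3) Does averaging small normalized sketches improve trained models at a fixed feature budget?

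## B Discussion of the Dependence on $h$ in Theorem 1.2

For $p=2$, $\delta=1/10$ and $\varepsilon\le\varepsilon_0$, the optimal dimension of a symmetric non-negative sketch is $\Theta(\min\{h^2,h/\varepsilon,\varepsilon^{-3}\})$ for every $h$. The map $x\mapsto x\otimes x$ attains the first term, and Theorem 1.1 attains the third.

For the second term, let $b=\lceil C/\varepsilon\rceil$. We may assume $h\ge b$, since otherwise $h^2=O(h/\varepsilon)$. Pad the input to length $mb\le2h$, apply a uniformly random rotation, and cut the result into blocks $x^{(1)},\dots,x^{(m)}$ of length $b$. Let
$$\phi(x)=\sqrt m\,\big(x^{(l)}\otimes x^{(l)}\big)_{l\in[m]},$$
which has dimension $mb^2=O(h/\varepsilon)$.

For unit $x,y$, the variables $W_l=m\langle x^{(l)},y^{(l)}\rangle$ average to exactly $\kappa=\langle x,y\rangle$. Hence
$$\langle\phi(x),\phi(y)\rangle=\operatorname{avg}_lW_l^2=\kappa^2+\operatorname{avg}_l(W_l-\kappa)^2.$$
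Concentration for random orthogonal projections (Dasgupta & Gupta, 2003) and polarization give $\|W_l-\kappa\|_{L^4}=O(b^{-1/2})$. The error thus has $L^2$ norm $O(1/b)$, and (1) follows from Markov's inequality.

## C Proof of Theorem 2.3 and of the Variance Bounds

**Proof of Theorem 2.3.** Write $U=\|z\|^2$, $V=\|z'\|^2$ and $W=\langle z,z'\rangle$. Then $Y=W^2/(UV)$ whenever $UV>0$. Define
$$R=|U-1|+|V-1|+|W-\kappa|,\qquad\Lambda=2\kappa(W-\kappa)-\kappa^2(U-1)-\kappa^2(V-1).$$
We have $\mathbb E\Lambda=0$, $|\Lambda|\le2R$ and $\mathbb ER^2\le9\sigma^2$.

The function $(U,V,W)\mapsto W^2/(UV)$ has bounded first and second derivatives on $[\frac12,\frac32]^2\times[-\frac32,\frac32]$. Its linearization at $(1,1,\kappa)$ is $\kappa^2+\Lambda$. For $R\le1/2$, Taylor's theorem therefore gives
$$|Y-\kappa^2|\le CR\qquad\text{and}\qquad|Y-\kappa^2-\Lambda|\le CR^2.$$
For $R>1/2$ the same bounds hold, because $|Y-\kappa^2|\le1\le2R$ and $1+2R\le8R^2$. Taking expectations of the second bound and of the square of the first proves the theorem. ∎

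**The two product sketches.** By homogeneity, take $a,a',x,x'$ to be unit vectors. The Gaussian estimate is an average of $r$ independent copies of $\langle g,a\rangle\langle g,a'\rangle\langle g',x\rangle\langle g',x'\rangle$. Each copy has the required mean and second moment at most $3\cdot3$.

TensorSketch uses independent uniform signs $s_i,s'_j$ and independent uniform values $H(i),H'(j)\in\mathbb Z_r$. It is defined by
$$T(a,x)_t=\sum_{H(i)+H'(j)=t}s_is'_ja_ix_j,$$
which is a cyclic convolution of two CountSketches. We follow the variance argument of Avron et al. (2014). The estimation error is
$$\sum_{(i,j)\ne(i',j')}a_ia'_{i'}x_jx'_{j'}\;s_is_{i'}s'_js'_{j'}\;\mathbf 1\{H(i)+H'(j)=H(i')+H'(j')\},$$
and it has mean zero. In its square, each product of signs has expectation $0$ or $1$, and each product of indicators has expectation at most $1/r$. The variance is thus at most
$$\frac1r\,\mathbb E\Big[\Big(\sum_i|a_i|s_i\Big)^2\Big(\sum_i|a'_i|s_i\Big)^2\Big]\,\mathbb E\Big[\Big(\sum_j|x_j|s'_j\Big)^2\Big(\sum_j|x'_j|s'_j\Big)^2\Big]\le\frac9r.$$

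## D Proofs of Lemmas 3.1, 3.2 and 3.4

**Proof of Lemma 3.1.** We use standard facts about the orthonormal Hermite polynomials $H_\alpha$ (O'Donnell, 2014, Chapter 11). Let $u_k$ be the degree-$k$ Hermite component of $u$, which does not depend on the choice of orthonormal basis. With $\nabla u_k$ its $D\times d$ Jacobian, define
$$\Gamma_u=\sum_{k\ge1}\frac1k\,\mathbb E\big[(\nabla u_k)^\top\nabla u_k\big].$$
Every summand is positive semidefinite, and the first is $B_u^\top B_u$.

Expand $u=\sum_\alpha u_\alpha H_\alpha$ in the coordinates of any orthonormal basis $\theta_1,\dots,\theta_d$. The identity $\partial_aH_\alpha=\sqrt{\alpha_a}\,H_{\alpha-\mathbf e_a}$ gives
$$\theta_a^\top\Gamma_u\theta_a=\sum_{\alpha\ne0}\frac{\alpha_a}{|\alpha|}\|u_\alpha\|^2.\tag{8}$$
In particular, the series converges and $\operatorname{tr}\Gamma_u\le\|u\|_{L^2}^2$.

Take a singular value decomposition $M=\sum_a\sigma_a\theta_a\theta_a'^\top$. Expand $u$ in the basis $(\theta_a)$ and $v$ in the basis $(\theta'_a)$. The pairs $(\langle g,\theta_a\rangle,\langle g',\theta'_a\rangle)$ are independent, with correlations $\sigma_a$. Hence
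$$\mathbb E_Mf=\sum_\alpha\sigma^\alpha\langle u_\alpha,v_\alpha\rangle,\qquad\text{where }\sigma^\alpha=\prod_a\sigma_a^{\alpha_a}.$$
Let $f_k(M)=\mathbb E_M\langle u_k(g),v_k(g')\rangle$, which is the sum of the terms with $|\alpha|=k$. The same formula holds for $sM$, with $s\sigma_a$ in place of $\sigma_a$. Together with $u_1(g)=B_ug$, this gives part 1.

Part 2 follows from $\sigma^\alpha\le\|M\|^{|\alpha|}$ and Cauchy–Schwarz.

For part 3, let $|\alpha|=k\ge2$. The weighted AM–GM inequality and $\sigma_a\le1$ give
$$\sigma^\alpha\le\sum_a\frac{\alpha_a}k\sigma_a^k\le\sum_a\frac{\alpha_a}k\sigma_a^2.$$
Combine this with $|\langle u_\alpha,v_\alpha\rangle|\le\frac12(\|u_\alpha\|^2+\|v_\alpha\|^2)$ and (8):
$$\sum_{k\ge2}|f_k(M)|\le\frac12\sum_a\sigma_a^2\big(\theta_a^\top\Gamma_u\theta_a+\theta_a'^\top\Gamma_v\theta'_a\big).$$
The right side equals the bound in part 3. ∎

**Proof of Lemma 3.2.** Let $\Lambda$ be the density of $\Pr_M$ with respect to $\Pr_0$. The covariance of $(g,g')$ has eigenvalues $1\pm\sigma_a$, where $\sigma_a\le1/6$ are the singular values of $M$. For $0<s<4/3$, the density ratio of $N(0,s)$ to $N(0,1)$ has fourth moment $s^{-3/2}(4-3s)^{-1/2}$ under $N(0,1)$. Therefore
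$$\mathbb E_0\Lambda^4=\prod_a(1-\sigma_a^2)^{-3/2}(1-9\sigma_a^2)^{-1/2}\le e^{8\|M\|_F^2},$$
where we used $-\log(1-y)\le\frac43y$ on $[0,\frac14]$. Apply Hölder's inequality with exponents $2,4,4$ to $\mathbb E_0[|f|\mathbf 1_{\mathcal E}\Lambda]$. ∎

**Proof of Lemma 3.4.** Let $\mu$ be any distribution supported on $\{\|x\|^{2p}\le\beta\}$. We claim that, with probability at least $1-\delta$ over the seed, the mean squared error under $\mu\otimes\mu$ is at most $\beta^2\varepsilon^2$.

To see this, draw $n$ queries and $n$ keys independently from $\mu$. Fix a seed whose mean squared error exceeds $\beta^2\varepsilon^2$. Some bounded truncation of the squared error also has mean above $\beta^2\varepsilon^2$, and its average over the $n^2$ pairs has variance tending to $0$. For this seed, the probability that (1) fails therefore tends to $1$ as $n\to\infty$. The overall failure probability is at most $\delta$ for each $n$, so Fatou's lemma proves the claim.

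Apply the claim to the law of $x_i(g)$, first for fixed $i$ and then for uniform $i$. It shows that (G1) and the first bound in (4) each fail with probability at most $\delta$.

By (1) with $n=1$, Fubini's theorem and Markov's inequality, (G2) fails with probability at most $1/20$. In the symmetric case, the same argument with the query equal to the key shows that (G3) fails with probability at most $2\delta$. The second bound in (4) fails with probability at most $1/20$ by Markov's inequality, and holds almost surely if $\gamma=0$.

For a random seed and a uniform index $i$, the probability that (4) holds and $i$ is good is thus at least $1-4\delta-\frac1{10}\ge\frac12$. Hence some seed satisfies (4) and has at least $d/2$ good indices. ∎

## E Proof of Theorem 1.4

Fix the seed from Lemma 3.4. Here $d=\Theta(L/\varepsilon^2)$. Let $\mu$ be the law of $x_i(g)$ for uniform $i\in[d]$. The true kernel has mean at most $1/d$ when $i\ne j$, and is at most $\beta$ when $i=j$. By (4),
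$$\mathbb E_{x,y\sim\mu}\langle\phi(x),\psi(y)\rangle\le a:=\beta\varepsilon+(1+\beta)/d=O(\varepsilon).$$

**Non-negativity confines the features to sets of small width.** Let
$$S=\{y:\ \mathbb E_{x\sim\mu}\langle\phi(x),\psi(y)\rangle\le32a,\ \ \|\psi(y)\|\le R\}.$$
By Markov's inequality, $\mu(S)\ge15/16$ for some finite $R$. Let $K$ be the closed convex hull of $\{0\}\cup\psi(S)$. By convexity and Fatou's lemma, every $z\in K$ satisfies
$$\langle\phi(x),z\rangle\ge0\ \text{ for all }x,\qquad\mathbb E_{x\sim\mu}\langle\phi(x),z\rangle\le32a.\tag{9}$$

We work in the span of $K$, and replace $\phi$ by its orthogonal projection onto that span. This changes no inner product with a point of $K$. If $K=\{0\}$, all feature sets below are $\{0\}$ and (10) is trivial. Otherwise $K$ is a convex body in its span, with barycenter $z_0\in K$.

Take $T$ from Theorem 4.1 for $K-z_0$. Apply $T$ to $K$, $z_0$ and $\psi|_S$, and apply $T^{-\top}$ to $\phi$. Inner products are again unchanged. As $\omega$ is translation invariant, we now have
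$$\omega(K)\,\omega((K-z_0)^\circ)\le CD\log(2D).$$

Let $S'=\{x:\langle\phi(x),z_0\rangle\le512a\}$. By (9) and Markov's inequality, $\mu(S')\ge15/16$. For $x\in S'$ and $z\in K$, (9) gives $\langle-\phi(x),z-z_0\rangle\le512a$. Hence $\phi(S')$ lies in $U=-512a\,(K-z_0)^\circ$, and
$$W:=\omega(U)\,\omega(K)=O(\varepsilon D\log(2D)).\tag{10}$$

**Accuracy forces the widths to be large.** We have $\mu(S\cap S')\ge7/8$, and at least half of the indices are good. So some good $i$ has $\Pr_g[x_i(g)\in S\cap S']\ge3/4$. Let $\chi$ indicate that $x_i(g)\in S\cap S'$ and $\|g\|^2\le4d$. Then $\mathbb E\chi\ge1/2$.

Set $u(g)=\phi(x_i(g))$ and $v(g)=\psi(x_i(g))$ when $\chi(g)=1$, and set both to zero otherwise. Since $U$ and $K$ contain $0$, the map $u$ takes values in $U$ and the map $v$ takes values in $K$. As $\omega(\{0,z\})=\|z\|/\sqrt{2\pi}$, we get $\|u\|_{L^2}\|v\|_{L^2}\le2\pi W$.

For every matrix $Q$ of the same shape as $B_u$ with $\|Q\|\le1$,
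$$\langle B_u,Q\rangle=\mathbb E\langle u(g),Qg\rangle\le\mathbb E\sup_{z\in U}\langle z,Qg\rangle\le\omega(U).$$
The last step is Jensen's inequality, after adding to $Qg$ an independent Gaussian vector with covariance $I-QQ^\top$. Thus $\|B_u\|_*\le\omega(U)$, and likewise $\|B_v\|_*\le\omega(K)$.

If $\rho^4(2\pi W+\beta)>\lambda/8$, then $\beta\rho^4\le\lambda/24$ implies $W=\Omega(\varepsilon^{-4})$. This is $\Omega(L/\varepsilon^2)$, because $L\le\varepsilon^{-2}$.

Otherwise Lemma 3.5 applies, and $B_u^\top B_v$ has at least $\lceil3d/4\rceil$ singular values of size at least $\lambda/(2d)$. Let $\sigma_k$ denote the $k$-th largest singular value, and take $k=\lceil d/4\rceil$, so that $2k-1\le\lceil3d/4\rceil$. The product inequality for singular values gives
$$\frac\lambda{2d}\le\sigma_{2k-1}(B_u^\top B_v)\le\sigma_k(B_u)\,\sigma_k(B_v)\le\frac{\|B_u\|_*\|B_v\|_*}{k^2}\le\frac{16W}{d^2}.$$
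So $W\ge\lambda d/32=\Omega(L/\varepsilon^2)$ in this case too.

**Combining the two bounds.** By (10), $D\log(2D)=\Omega(L/\varepsilon^3)$. Either $D\ge\varepsilon^{-5}\ge L/\varepsilon^3$, or $\log(2D)=O(\log(1/\varepsilon))$. In both cases $D=\Omega\big(\varepsilon^{-3}L/\log(1/\varepsilon)\big)$. ∎
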